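# Surplus Controls and Uniform Inference under Synthetic Parallel Trends

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu (2025) bounds a treatment effect using all convex weights that reproduce the treated unit's pre-treatment trends, gives a pointwise valid bootstrap confidence set, and asks when it is uniformly valid. I show that the answer turns on the *surplus* $m$: the number of controls minus the number of pre-treatment periods. Suppose the dimensions are fixed, the units' sampling covariance matrices are proportional, and the procedure's additive tuning constant is negligible. Under standard moment conditions, and with no rank condition, the 95% confidence set as implemented is uniformly valid if and only if $m\le4$. Its worst-case coverage is at most one half for $m\ge5$, and zero for $m\ge7$ given two or more pre-treatment periods. The same failures affect every confidence set that does not enlarge the plug-in bounds where these already overcover. The key step is a sharp noncentral version of Wendel's theorem. If $d+m$ points of $\mathbb R^d$, with $m\ge1$, lie on one side of a hyperplane through the origin, then after independent standard normal perturbations their convex hull misses the origin with probability at least $2^{-m}$.

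## 1. Introduction

When control units outnumber pre-treatment periods, many weighted averages of the controls can fit the treated unit exactly before treatment and disagree afterwards. The Synthetic Parallel Trends (SPT) framework of Liu (2025) retains all of them. With convex weights, it bounds the treatment effect by linear programs whose coefficients must be estimated. The accompanying bootstrap confidence set needs no rank condition, which matters because leading panel models are rank deficient. Its guarantee is pointwise, and Liu leaves conditions for uniform validity as an open question.

In this paper, I determine how far that guarantee can be strengthened. I keep the dimensions fixed, impose standard moment conditions, and study the bootstrap as implemented in Liu's code. The procedure adds a constant $\varsigma$, described as infinitesimal, to its critical value. If $\varsigma$ is held fixed, it supplies all the coverage by itself, through a margin of order $n^{-1/4}$ (Proposition 2.1). I therefore treat $\varsigma$ as negligible and ask what the bootstrap delivers.

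Let $m$ be the number of controls minus the number of pre-treatment periods. Suppose the units' sampling covariance matrices are proportional and $\alpha<1/2$. The level $1-\alpha$ confidence set is then uniformly valid if $2^{-m}>\alpha$, whatever the rank of the trend matrix. If $2^{-m}<\alpha$, its worst-case coverage is at most one half. At the 95% level, the last valid surplus is therefore four. Liu's two panels have $m=10$ and $m=19$, and in those dimensions worst-case coverage over this class is zero.

The cutoff depends on the covariance restrictions. If the treated unit is also the noisiest, the last valid surplus at the 95% level is 18 or 19. With unrestricted covariances and enough pre-treatment periods, it is zero.

Under proportional covariances, the failure extends well beyond this bootstrap. Call a confidence set *lean* if it asymptotically adds nothing to the plug-in bounds wherever they already overcover. Liu's set is lean, and so are tests that compare a weighted version of its criterion with a pointwise consistent critical value. Past the threshold, no lean set is uniformly valid.

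The positive result is the harder half. The bootstrap can fail only when it too often turns an infeasible linear system into a feasible one. I prove that an infeasible system stays infeasible under Gaussian noise with proportional covariances with probability at least $2^{-m}$, and that this constant cannot be improved. The bound does not depend on the number of periods or on the conditioning of the system.

### 1.1. Related Literature

Fang and Santos (2019) and Hong and Li (2018) obtain local or uniform size control for directionally differentiable maps under convexity conditions. Liu's criterion is not convex in the estimated coefficients. It is also degenerate at first order, a situation studied by Chen and Fang (2019). The mechanism in my negative results is familiar: near ties mislead critical values that are only pointwise consistent (Andrews and Guggenberger, 2010), here in an intersection–union problem of the kind studied by Berger (1982). My contribution is to locate the dimension at which this mechanism takes effect and to show that nothing goes wrong below it.

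Other work develops different procedures for linear systems with estimated coefficients. This includes Cox, Shi, and Shimizu (2025), Goff and Mbakop (2025), and Budanova and Mbakop (2026). Bai et al. (2026) propose sample-splitting tests and evaluate them in an SPT design. These papers give sufficient conditions for their own procedures. I give matching conditions for Liu's procedure and an obstruction that every uniformly valid procedure must respect.

Wendel (1962) computed the probability that independent symmetric points lie in a half-space. Wagner and Welzl (2001) showed that his formula is a lower bound for any identically distributed points with a density. That bound fails when the points have different means, and Theorem 3.1 gives its sharp replacement for Gaussian noise around one-sided means. The proof uses the reverse Brascamp–Lieb inequality of Barthe (1998a), applied to truncated Gaussians as in Barthe (1998b). This device alone gives $2^{-m-1}$. To my knowledge, the sharp inequality and the two-sided argument behind it are new.

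**Outline:** Section 2 sets up the problem. Section 3 presents the probability inequality, and Section 4 derives the thresholds. Section 5 concludes. Appendix A proves the main results using the lemmas in Appendix B.

## 2. Setup and Notation

There are $K$ units, and unit 1 is treated in the last of $T_0+1$ periods. Write
$$N\equiv K-1,\qquad d\equiv T_0,\qquad m\equiv N-d .$$
Liu's California example has $(N,d)=(38,19)$, and the earnings simulation has $(49,39)$.

Let $\theta_k\in\mathbb R^d$ stack the first differences of unit $k$'s population means. For a candidate effect $\tau$, let $X(\tau)$ be the $d\times N$ matrix with columns $\theta_k-\theta_1+\tau e_d$, for $k=2,\dots,K$. With $\Delta$ the unit simplex in $\mathbb R^N$, define
$$Q(X)\equiv\min_{\omega\in\Delta}\|X\omega\|^2 .$$
Call $X$ *feasible* if $Q(X)=0$, that is, if the convex hull of its columns contains the origin. Under SPT with convex weights, the identified set is
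$$\mathcal E(P)\equiv\{\tau: X(\tau)\text{ is feasible}\}.$$
Replacing population means by cell averages gives $\widehat\theta_k$, $\widehat X(\tau)$, and the plug-in set $\widehat{\mathcal E}_n$.

**Assumption 1 (Sampling).** *The data are $n$ iid draws from $P$, forming a panel or a repeated cross-section with randomly drawn periods. The set $\mathcal E(P)$ is nonempty. For a constant $\epsilon>0$:*

1. *every unit-period cell has probability at least $\epsilon$;*
2. *the outcome's fourth moment within each cell is at most $1/\epsilon$;*
3. *the asymptotic covariance $\Sigma_k$ of $\sqrt n(\widehat\theta_k-\theta_k)$ satisfies $\Sigma_k\succeq\epsilon I$ for all $k$.*

**Assumption 2 (Proportional Covariances).** *$\Sigma_k=\sigma_k^2\Sigma$ for all $k$, and $\sigma_1\ge\kappa\max_{k\ge2}\sigma_k$ for a given $\kappa\ge0$.*

With $\kappa=0$, Assumption 2 requires only proportionality. This holds in a panel with a common within-person covariance matrix. It holds in repeated cross-sections when the variance of a cell average is a unit factor times a period factor.

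For a given list of assumptions, let $\mathcal P_\epsilon$ collect the distributions satisfying them with constant $\epsilon$. The *worst-case coverage* of confidence sets $C_n$ is
$$\inf_{\epsilon>0}\ \liminf_{n\to\infty}\ \inf_{P\in\mathcal P_\epsilon}\ \inf_{\tau\in\mathcal E(P)}P(\tau\in C_n).$$
The sets are *uniformly valid* if this number is at least $1-\alpha$. Throughout, $0<\alpha<1/2$.

Liu's confidence set is built as follows. Recompute the cell averages with iid standard exponential weights to obtain $\breve X$, and put $U_n^*\equiv\sqrt n(\breve X-\widehat X)$. Take a step size $s_n\to0$ with $\lambda_n\equiv s_n\sqrt n\to\infty$, and a constant $\varsigma_n\in[0,\alpha/2]$. Let $\widehat c_n(\tau)$ be the conditional $(1-\alpha+\varsigma_n)$-quantile of
$$\frac{Q\big(\widehat X(\tau)+s_nU_n^*\big)-Q\big(\widehat X(\tau)\big)}{s_n}.\tag{1}$$
Then
$$\mathcal{CS}_n\equiv\big\{\tau:\sqrt n\,Q(\widehat X(\tau))\le\widehat c_n(\tau)+\varsigma_n\big\}.$$

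**Remark 2.1 (The Two Perturbations).** Expression (1) is the implemented version, described in Remark 4.3 of Liu (2025). The version in that paper's Procedure 1 subtracts $s_n^2(1-\lambda_n^{-1})\|U_n^*\omega\|^2$ from the perturbed objective. Its confidence set is thus eventually contained in $\mathcal{CS}_n$. My negative results apply to both versions, and my positive results concern (1).

On the identified set, $nQ(\widehat X)=O_p(1)$, so the statistic $\sqrt n\,Q(\widehat X)$ converges to zero. This gives the additive constant an outsized role.

**Proposition 2.1.** *Suppose $\sqrt n\,\varsigma_n\to\infty$. Let $P_n$ satisfy Assumption 1 with a common $\epsilon$, and let $\tau_n$ lie within distance $o(\varsigma_n^{1/2}n^{-1/4})$ of $\mathcal E(P_n)$. Then $P_n(\tau_n\in\mathcal{CS}_n)\to1$.*

The proof uses no property of the bootstrap distribution. This regime is also a poor description of an infinitesimal constant. With $\varsigma_n=10^{-6}$ and Liu's sample size of 845,920, the quantity $\sqrt n\,\varsigma_n$ is below $10^{-3}$. From here on I maintain the following.

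**Assumption 3 (Negligible Constant).** *$\sqrt n\,\varsigma_n\to0$. The choice $\varsigma_n=0$ is allowed.*

**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. Vector inequalities are entrywise. The $e_i$ are standard basis vectors, and $\mathbf 1$ is a vector of ones. The standard normal distribution function and density are $\Phi$ and $\phi$. Bootstrap probability is $P^*$.

## 3. Infeasibility under Gaussian Noise

Let $Z_k\sim\mathcal N(0,\Sigma_k)$ be independent, and let $G$ have columns $Z_k-Z_1$ for $k=2,\dots,K$. This is the limit of both the sampling error and its bootstrap analog. Define
$$\pi(M)\equiv\mathbb P(M+G\text{ is infeasible}).$$
Call $M$ *one-sided* if $u'M\ge0$ for some $u\ne0$. Every infeasible matrix is one-sided, and so is $X(\tau)$ at an endpoint of the identified set. For $m\ge1$, put
$$q_m(\kappa)\equiv\int_{-\infty}^\infty\Phi(\kappa z)^m\phi(z)\,dz,\qquad
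\underline q_m(\kappa)\equiv\max\Big\{2^{-m},\int_0^\infty\Phi(\kappa z)^m\phi(z)\,dz\Big\}.$$
For $m\le0$, set both equal to one.

**Theorem 3.1.** *Let $m\ge1$ and $\Sigma_k=\sigma_k^2\Sigma$, where $\Sigma$ is positive definite, $\sigma_2,\dots,\sigma_K>0$, and $\sigma_1\ge\kappa\max_{k\ge2}\sigma_k$.*

*(i) Every one-sided $M$ satisfies $\pi(M)\ge\underline q_m(\kappa)$.*

*(ii) If $\sigma_1=\kappa$ and $\sigma_2=\dots=\sigma_K=1$, the infimum of $\pi(M)$ over one-sided $M$ is at most $q_m(\kappa)$.*

At $\kappa=0$ both bounds equal $2^{-m}$, so the constant is exact in every dimension $d$. With equal variances, the infimum lies between $(1-2^{-m-1})/(m+1)$ and $1/(m+1)$. In general,
$$q_{m+1}(\kappa)<\underline q_m(\kappa)\le q_m(\kappa)\qquad(m\ge1).\tag{2}$$
The first inequality is immediate at $\kappa=0$. For $\kappa>0$, it follows from $x^{m+1}+(1-x)^{m+1}<x^m$ on $(1/2,1)$.

To interpret the theorem, condition on the pre-treatment trends. The weights that fit them form a polytope of dimension at most $m$. Infeasibility requires the post-treatment gap to have the same sign at every vertex. In the dimensions of Liu's simulation there can be over a million vertices. The theorem shows that the probability of this event is nonetheless controlled by the dimension alone. The following example is extremal.

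**Example 1 (Tied Controls).** Fix $\eta>0$ and $j\in\{1,2\}$ with $j\le d$. Write columns as elements of $\mathbb R^{d-j}\times\mathbb R^j$. The matrix $X_j$ has $d-j$ *anchor* columns $(e_i,0)$. Its other columns are as follows.

- $X_1$ has $m$ *tied* columns $(-\eta\mathbf 1,0)$ and one column $(-\eta\mathbf 1,1)$.
- $X_2$ has $m+2$ tied columns $(-\eta\mathbf 1,0)$.

Let $B$ have a one in the last row of every tied column except the first, and zeros elsewhere. For every $a\ge0$, the matrix $X_j+aB$ is one-sided. It is also feasible, using weights proportional to one on the first tied column and $\eta$ on each anchor.

For small $\eta$, a small perturbation of $X_1$ is infeasible essentially when all $m$ tied controls move above the treated unit. With the variances in Theorem 3.1(ii), this has probability near $q_m(\kappa)$. Breaking the tie in the direction $B$ raises the probability to one half.

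## 4. Uniform Inference for the Treatment Effect

### 4.1. Lean Confidence Sets

At some distributions, the plug-in set already covers with probability above $1-\alpha$. I call possibly randomized confidence sets $C_n$ *lean* if, for every fixed $P$ in the class and every $\tau\in\mathcal E(P)$,
$$\liminf_{n\to\infty}P(\tau\in\widehat{\mathcal E}_n)>1-\alpha\quad\Longrightarrow\quad P(\tau\in C_n\setminus\widehat{\mathcal E}_n)\to0 .\tag{3}$$

**Proposition 4.1.** *Let Assumptions 1 and 3 hold.*

*(i) $\mathcal{CS}_n$ is lean.*

*(ii) Let a statistic $S_n(\tau)$ vanish when $\widehat X(\tau)$ is feasible. Suppose that, for some $c>0$, $S_n(\tau)\ge c\,nQ(\widehat X(\tau))$ with probability approaching one. Inverting $S_n$ against any fixed multiple of a pointwise consistent estimator of its limiting $(1-\alpha)$-quantile gives a lean set.*

Part (ii) allows any weighting matrix whose eigenvalues are bounded away from zero, including one that depends on $\omega$. It does not restrict how the quantile is estimated.

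### 4.2. The Threshold under Proportional Covariances

**Theorem 4.1.** *Let Assumption 3 hold, and consider the distributions satisfying Assumptions 1 and 2.*

*(i) If $\underline q_m(\kappa)>\alpha$, then $\mathcal{CS}_n$ has worst-case coverage one.*

*(ii) If $q_m(\kappa)<\alpha$, then every lean confidence set has worst-case coverage at most $1/2$.*

*(iii) If $\kappa=0$, $d\ge2$, $m\ge1$, and $(m+2)2^{-m-1}<\alpha$, then every lean confidence set has worst-case coverage zero.*

*In particular, if $\kappa=0$ and $\alpha$ is not an integer power of $1/2$,*
$$\mathcal{CS}_n\text{ is uniformly valid}\iff\text{some lean set is uniformly valid}\iff m<\log_2(1/\alpha).$$

By (2), parts (i) and (ii) leave at most one value of $m$ undecided for any $\alpha$ and $\kappa$. Apart from that value, Liu's set is uniformly valid whenever any lean set is.

The reason for the abrupt transition is the scaling in (1). In effect, the procedure compares $nQ(\widehat X)$ with $\lambda_n$ times a bootstrap quantile. If that quantile is bounded away from zero, the diverging factor absorbs any error in it. If the quantile is zero, the factor does nothing. Theorem 3.1 determines which case can arise when the sample system is infeasible.

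**Remark 4.1 (Conservativeness and a Repair).** The coverage in part (i) is conservative. The triangle inequality for $\sqrt Q$ shows that accepted values satisfy $nQ(\widehat X)=O_p(\lambda_n+\sqrt n\,\varsigma_n)$. Choosing $\varsigma_n=s_n$ leaves this order unchanged and, by Proposition 2.1, gives uniform validity for every $m$. That choice violates Assumption 3, and past the threshold it gives up leanness. Theorem 4.1 shows that every repair must give up leanness.

### 4.3. Unrestricted Covariances

Proportionality cannot be dropped from Theorem 4.1(i), even when outcomes are independent across cells.

**Theorem 4.2.** *Let Assumption 3 hold, and consider all distributions satisfying Assumption 1. If $m\le0$, then $\mathcal{CS}_n$ has worst-case coverage one. There is a finite $d_0(\alpha)$ such that, for $d\ge d_0(\alpha)$ and $m\ge1$, its worst-case coverage is at most $1/2$.*

This failure needs no ties. When each control is noisy in a different period, the fitted weights are nonlinear in the noise. The resulting second-order terms accumulate and push the bootstrap system toward feasibility. Table 1 collects the cutoffs.

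**Table 1.** Surpluses at which the nominal 95% set $\mathcal{CS}_n$ is valid, under Assumptions 1 and 3.

| Covariances | Uniformly valid | Worst-case coverage at most $1/2$ |
|---|---|---|
| Proportional, treated unit noisiest ($\kappa=1$) | $m\le18$ | $m\ge20$ |
| Proportional ($\kappa=0$) | $m\le4$ | $m\ge5$ (zero if $m\ge7$ and $d\ge2$) |
| Unrestricted, $d\ge d_0(0.05)$ | $m\le0$ | $m\ge1$ |

## 5. Conclusion

With proportional covariances and a negligible additive constant, the uniform validity of Liu's confidence set is decided by the surplus of controls over pre-treatment periods. Below the threshold, no rank condition is needed. Above it, neither reweighting the criterion nor improving a pointwise consistent critical value can help. These are worst-case statements and do not assert undercoverage in any particular data set.

Three refinements remain open. I have not determined whether $q_m(\kappa)$ is the exact infimum in Theorem 3.1 for $\kappa>0$. The exact worst-case coverage at $m=5$ and $m=6$ in the middle row of Table 1 is unknown, as is the smallest possible $d_0(\alpha)$.

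## Appendix A: Proofs of Main Results

Write $U_n\equiv\sqrt n(\widehat X-X)$, which does not depend on $\tau$. Feasibility is unchanged by positive rescaling of columns and by left multiplication with an invertible matrix.

**Proof of Proposition 2.1.** By (1), $\widehat c_n\ge-Q(\widehat X)/s_n$. Hence $\tau_n$ is accepted whenever
$$(1+\lambda_n^{-1})\,nQ(\widehat X(\tau_n))\le\sqrt n\,\varsigma_n .$$
Evaluating the criterion at weights that are feasible for the nearest point of $\mathcal E(P_n)$ gives
$$\sqrt{nQ(\widehat X(\tau_n))}\le\|U_n\|+\sqrt n\operatorname{dist}(\tau_n,\mathcal E(P_n))=O_p(1)+o\big((\sqrt n\,\varsigma_n)^{1/2}\big).$$
The acceptance condition therefore holds with probability approaching one. ∎

**Proof of Theorem 3.1.** Change coordinates so that $\Sigma=I$. Part (ii) then follows from Lemma B.4(i), because $aX_1$ is one-sided for every $a>0$.

For part (i), rotate so that the last row of $M$ is nonnegative, and divide column $k$ of $M+G$ by $\sigma_k$. The last row becomes
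$$R=H+\xi+\xi_0b .$$
Here $H\ge0$, $b_k=\sigma_1/\sigma_k\ge\kappa$, and $(\xi,\xi_0)\sim\mathcal N(0,I_{N+1})$ is independent of the first $d-1$ rows.

Condition on those rows. Almost surely, their span $V\subset\mathbb R^N$ has dimension $d-1$, and hence codimension $m+1$. If $V$ contains a strictly positive vector, the matrix is infeasible whatever $R$ is. Otherwise, $D\equiv V+(0,\infty)^N$ is disjoint from $-D$. If $R$ lies in either set, a linear combination of the rows is strictly positive, so the matrix is infeasible. By symmetry of $(\xi,\xi_0)$, the conditional probability of infeasibility is at least
$$\mathbb P(\xi+\xi_0b+H\in D)+\mathbb P(\xi+\xi_0b-H\in D).\tag{4}$$

I bound (4) in two ways. First, for $z\ge0$,
$$D-zb\supset V+(-\kappa z,\infty)^N.$$
Condition on $\xi_0=z$ and apply Lemma B.2(ii) with $t=\kappa z$. This bounds (4) below by $\int_0^\infty\Phi(\kappa z)^m\phi(z)\,dz$.

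Second, let $\widetilde V\equiv\{(v,v_0):v+v_0b\in V\}$, which has codimension $m+1$ in $\mathbb R^{N+1}$. Since $b\ge0$,
$$(\xi,\xi_0)\pm(H,0)\in\widetilde V+(0,\infty)^{N+1}\quad\Longrightarrow\quad\xi+\xi_0b\pm H\in D .$$
Lemma B.2(ii), applied to $\widetilde V$ with $t=0$, bounds (4) below by $2^{-m}$. ∎

**Proof of Proposition 4.1.** Consider a sequence $P_n$ as in Lemma B.3, and write $X_n$ for its population matrix at $\tau$. I first show that
$$\limsup_n\pi(X_n/s_n)<\alpha\quad\Longrightarrow\quad P_n(\tau\in\mathcal{CS}_n\setminus\widehat{\mathcal E}_n)\to0 .\tag{5}$$
Since $\widehat X/s_n=X_n/s_n+U_n/\lambda_n$, Lemma B.3 gives
$$P^*(\widehat X+s_nU_n^*\text{ is infeasible})=\pi(X_n/s_n)+o_p(1).$$
With probability approaching one, this is below $\alpha-\varsigma_n$, and then $\widehat c_n\le0$. Acceptance of an infeasible $\widehat X$ then requires $0<nQ(\widehat X)\le\sqrt n\,\varsigma_n$. Applying Lemma B.3 with thresholds $0$ and $\delta_n$ gives
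$$P_n\big(0<nQ(\widehat X)\le\delta_n^2\big)\to0\quad\text{for every }\delta_n\to0 .\tag{6}$$
Assumption 3 now yields (5).

Next fix $P$ and $\tau$. For each realization of $G$, the set $\{a>0:aX+G\text{ is feasible}\}$ is the projection of a semialgebraic set. By the Tarski–Seidenberg theorem, it is a finite union of intervals. Its indicator converges as $a\to\infty$, so $\pi_\infty\equiv\lim_{a\to\infty}\pi(aX)$ exists. By Lemma B.3, $P(\tau\in\widehat{\mathcal E}_n)\to1-\pi_\infty$. The premise of (3) thus says that $\pi_\infty<\alpha$, and (5) proves (i).

For (ii), the premise of (3) implies that the limiting quantile of $S_n$ is zero. The critical value is therefore $o_p(1)$. For some $\delta_n\to0$, it is at most $c\delta_n^2$ with probability approaching one, and (6) applies. ∎

**Proof of Theorem 4.1.** *Part (i).* Fix $\epsilon$, and take any $P_n\in\mathcal P_\epsilon$ and $\tau_n\in\mathcal E(P_n)$. It suffices to show that coverage tends to one along subsequences on which all the $\Sigma_k$ converge. Their limits are positive definite and satisfy Assumption 2.

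Every infeasible $M$ has $\pi(M)\ge\underline q_m(\kappa)>\alpha$. For $m\ge1$, this is Theorem 3.1. For $m\le0$, it holds because the columns of $M+G$ are almost surely linearly independent.

If $\widehat X$ is feasible, then $\widehat c_n\ge0$ and $\tau_n$ is accepted. Otherwise, apply Lemma B.3 with $M=\widehat X/s_n$ and $\delta_n=\lambda_n^{-1/4}$. Outside an event of vanishing probability,
$$P^*\big(Q(\widehat X+s_nU_n^*)>s_n^2\lambda_n^{-1/2}\big)>\alpha .$$
It follows that
$$\sqrt n\,\widehat c_n\ge\lambda_n^{1/2}-nQ(\widehat X)/\lambda_n .$$
Since $nQ(\widehat X)\le\|U_n\|^2=O_p(1)$, the value $\tau_n$ is accepted with probability approaching one.

*Parts (ii) and (iii).* Use Example 1, with $j=1$ for (ii) and $j=2$ for (iii). By Lemma B.4(i), there are $\eta>0$ and $\sigma>0$, with $\sigma\ge\kappa$, such that $\pi_j(0)<\alpha$. Take $\sigma=\kappa$ if $\kappa>0$, and take $\sigma$ small otherwise.

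Let the cells have equal probabilities. Given cell membership, let outcomes be independent normal variables with variance $\sigma^2$ in the treated unit and one in the controls. Then $\Sigma_1=\sigma^2\Sigma$ and $\Sigma_k=\Sigma$ for $k\ge2$, with $\Sigma$ positive definite.

Choose the means so that $X(0)=\Sigma^{1/2}X_j$, and call this distribution $P$. By Lemmas B.3 and B.4,
$$P(0\in\widehat{\mathcal E}_n)\to1-\pi_j(0)>1-\alpha .$$
Any lean set therefore satisfies $P(0\in C_n\setminus\widehat{\mathcal E}_n)\to0$.

Fix $L>0$. Shift the means by $O(n^{-1/2})$ to obtain $P_n$ with
$$X(0)=\Sigma^{1/2}\big(X_j+LB/\sqrt n\big).$$
Then $0\in\mathcal E(P_n)$, and all the $P_n$ belong to a single $\mathcal P_\epsilon$. These are local shifts of normal means, so the sample laws under $P_n$ are contiguous to those under $P$. Hence $P_n(0\in C_n\setminus\widehat{\mathcal E}_n)\to0$, and
$$\limsup_nP_n(0\in C_n)\le\lim_nP_n(0\in\widehat{\mathcal E}_n)=1-\pi_j(L).$$
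By Lemma B.4(ii), as $L\to\infty$ the right side tends to $1/2$ for $j=1$ and to zero for $j=2$. ∎

**Proof of Theorem 4.2.** For $m\le0$, the proof of Theorem 4.1(i) did not use Assumption 2.

Let $m\ge1$. Take cumulative sums of rows, so that row $i$ records period $i+1$ relative to period 1. In these coordinates, let $M$ have the $d$ columns $e_i-\mathbf 1/d$, followed by $m$ copies of $\mathbf 1$. It is feasible because its first $d$ columns average to zero.

First perturb only the diagonal entries, by $c\xi_i$, where $c=d^{-1/4}$ and the $\xi_i$ are iid standard normal. As $d\to\infty$, we have $\max_i|c\xi_i|\le1/2$ with probability approaching one. Since $(1+x)^{-1}\ge1-x+\frac23x^2$ for $|x|\le1/2$, on this event
$$S\equiv\frac1d\sum_{i=1}^d\frac1{1+c\xi_i}\ge1+d^{-1/2}\big(\tfrac23+o_p(1)\big).$$
Suppose $S>1$. Put weight $(1+c\xi_i)^{-1}$ on column $i$ and weight $S-1$ on one copy of $\mathbf 1$. This strictly positive combination equals zero, and these $d+1$ columns span $\mathbb R^d$. The origin is therefore interior to their convex hull. For all $d\ge d_0(\alpha)$, this has probability above $1-\alpha$.

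Fix such a $d$, and use equal cell probabilities and independent normal outcomes. For $i\le d$, give the cell average of the $i$th control in period $i+1$ asymptotic variance $c^2$. Give every other cell average asymptotic variance $v>0$. Having the origin in the interior of the hull is an open condition, so $\pi(M)<\alpha$ for small $v$. Let $P_n$ have $X(0)=s_nM$. By (5) and Lemma B.3,
$$P_n(0\in\mathcal{CS}_n)\le1-\pi(\lambda_nM)+o(1).$$

It remains to show that $\liminf_n\pi(\lambda_nM)\ge1/2$. The first $d$ columns of $M$ are affinely independent and lie in $\mathbf 1^\perp$. For fixed $G$ and small $s$, those of $M+sG$ thus lie in a hyperplane $\{y:u'y=\beta\}$ with $u=\mathbf 1+O(s)$. Averaging these columns gives
$$\beta=s\mathbf 1'\bar G+O(s^2),$$
where $\bar G$ averages the first $d$ columns of $G$. The remaining columns satisfy $u'y=d+O(s)$. Thus $M+sG$ is infeasible for all small $s$ whenever $\mathbf 1'\bar G>0$. This event has probability $1/2$, and Fatou's lemma completes the proof. ∎

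## Appendix B: Auxiliary Results

### B.1. Gaussian Measure of Projected Orthants

I use the following form of the inequality of Barthe (1998a). Let unit vectors $u_k\in\mathbb R^p$ and numbers $c_k>0$ satisfy $\sum_kc_ku_ku_k'=I$. Let $f_k\ge0$ be integrable on $\mathbb R$, and let $F\ge0$ be measurable on $\mathbb R^p$. Then
$$F\Big(\sum_kc_kz_ku_k\Big)\ge\prod_kf_k(z_k)^{c_k}\ \text{ for all }z\quad\Longrightarrow\quad\int F\ge\prod_k\Big(\int f_k\Big)^{c_k}.$$
Write $\Pi_W$ for orthogonal projection onto a subspace $W$.

**Lemma B.1.** *Let $W\subset\mathbb R^N$ be a subspace of dimension $p\ge1$, and let $t\ge0$. Suppose $F:W\to[0,\infty)$ is measurable and $F(\Pi_Wv)\ge e^{-\|v\|^2/2}$ for all $v\in(-t,\infty)^N$. Then*
$$(2\pi)^{-p/2}\int_WF\ge\Phi(t)^p .$$

*Proof.* Write $\Pi_We_k=\sqrt{c_k}\,u_k$ with $u_k$ a unit vector. Then $0\le c_k\le1$, $\sum_kc_k=p$, and $\sum_kc_ku_ku_k'$ is the identity on $W$.

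Given $z_k>-t$, set $v_k=\sqrt{c_k}\,z_k>-t$ when $c_k>0$, and let $v_k\downarrow0$ when $c_k=0$. The hypothesis yields
$$F\Big(\sum_kc_kz_ku_k\Big)\ge\prod_ke^{-c_kz_k^2/2}.$$
Apply Barthe's inequality with $f_k(z)=e^{-z^2/2}1\{z>-t\}$, whose integral is $\sqrt{2\pi}\,\Phi(t)$. ∎

**Lemma B.2.** *Let $V\subset\mathbb R^N$ be a subspace of codimension $m+1\ge2$. Let $t\ge0$, $D_t\equiv V+(-t,\infty)^N$, and $\xi\sim\mathcal N(0,I_N)$.*

*(i) $\mathbb P(\xi\in D_t)\ge\Phi(t)^{m+1}$.*

*(ii) For every $H\ge0$, $\ \mathbb P(\xi+H\in D_t)+\mathbb P(\xi-H\in D_t)\ge\Phi(t)^m$.*

*Proof.* Let $W=V^\perp$ and $C=\Pi_W\big((-t,\infty)^N\big)$, an open convex subset of $W$. A vector lies in $D_t$ exactly when its projection lies in $C$. Part (i) is Lemma B.1 with $F(x)=e^{-\|x\|^2/2}1\{x\in C\}$.

If $\Pi_WH=0$, part (ii) follows from (i) and $2\Phi(t)\ge1$. Otherwise, write $\Pi_WH=rh$ with $r>0$ and $\|h\|=1$, and put $W_0=W\cap h^\perp$. Since $H\ge0$, the set $C$ is closed under adding positive multiples of $h$. Hence
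$$C=\{y+xh:y\in W_0,\ x>f(y)\}$$
for a measurable $f:W_0\to[-\infty,\infty]$. Let $Y$ be standard normal on $W_0$, and put $\beta=e^{-r^2/2}$. The sum in (ii) equals $\mathbb E\,\Psi(f(Y))$, where
$$\Psi(a)=\int_a^\infty[\phi(x-r)+\phi(x+r)]\,dx=2\beta\,\Phi(-a)+\int_a^\infty2\beta\,\phi(x)(\cosh rx-1)\,dx .$$

The last integrand is nonnegative and has mass $1-\beta$ on $(0,\infty)$. On that half-line, it equals the probability density $xe^{-x^2/2}$ times an increasing function, because $(\cosh rx-1)/x$ is increasing. Conditioning on $x>a\ge0$ can only raise the mean of an increasing function, and this event has probability $e^{-a^2/2}$ under that density. Therefore, with $a_+=\max\{a,0\}$,
$$\Psi(a)\ge2\beta\,\Phi(-a)+(1-\beta)\,e^{-a_+^2/2}\qquad\text{for all }a\in[-\infty,\infty].\tag{7}$$

By (i), $\mathbb E\,\Phi(-f(Y))\ge\Phi(t)^{m+1}$. For the second term in (7), take any $v\in(-t,\infty)^N$ and let $y=\Pi_{W_0}v$. Then $\Pi_Wv=y+xh$ with $x>f(y)$, so
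$$\|v\|^2\ge\|y\|^2+f(y)_+^2 .$$
Lemma B.1 thus applies on the $m$-dimensional space $W_0$ with $F(y)=\exp\{-(\|y\|^2+f(y)_+^2)/2\}$. It gives $\mathbb E\,e^{-f(Y)_+^2/2}\ge\Phi(t)^m$. Taking expectations in (7),
$$\mathbb E\,\Psi(f(Y))\ge2\beta\,\Phi(t)^{m+1}+(1-\beta)\,\Phi(t)^m\ge\Phi(t)^m .\qquad∎$$

### B.2. Limits of Infeasibility Probabilities

**Lemma B.3.** *Let $P_n$ satisfy Assumption 1 with a common $\epsilon$, and suppose each $\Sigma_k(P_n)$ converges. Define $G$ and $\pi$ using the limits. Then $\pi$ is Lipschitz, and for any nonnegative $\delta_n\to0$,*
$$\sup_M\big|P_n\big(Q(M+U_n)>\delta_n^2\big)-\pi(M)\big|\to0,$$
$$\sup_M\big|P^*\big(Q(M+U_n^*)>\delta_n^2\big)-\pi(M)\big|\overset{p}{\to}0 .$$

*Proof.* Consider a cell with membership indicators $I_i$, outcomes $Y_i$, and mean $\mu$. Let $\zeta_i$ be the bootstrap weights, and let $\widehat p$ and $\breve p$ be the sample averages of $I_i$ and $\zeta_iI_i$. Then
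$$\sqrt n(\widehat\mu-\mu)=\frac{\sum_iI_i(Y_i-\mu)}{\widehat p\sqrt n},\qquad\sqrt n(\breve\mu-\widehat\mu)=\frac{\sum_i(\zeta_i-1)I_i(Y_i-\widehat\mu)}{\breve p\sqrt n}.$$
Summands from different units have zero products. Under Assumption 1, cell frequencies and sample covariances are consistent, and sample third absolute moments are $O_p(1)$. Lyapunov's theorem shows that the law of $U_n$ converges to that of $G$ in bounded Lipschitz distance. Applied conditionally on the data, it gives the same convergence in probability for $U_n^*$.

For a matrix $X$ with columns $x_k$, define
$$\rho(X)\equiv\max_{\|u\|=1}\min_ku'x_k .$$
This function is 1-Lipschitz and satisfies $Q=\rho_+^2$. Its absolute value is the distance from the origin to the boundary of the convex hull of the columns.

A standard normal vector in $\mathbb R^d$ lies within $\delta$ of the boundary of a convex set with probability at most $C_d\delta$, uniformly over convex sets (Bhattacharya and Ranga Rao, 1976, Corollary 3.2). Condition on $Z_2,\dots,Z_K$ and use $\Sigma_1\succeq\epsilon I$ to obtain
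$$\sup_M\mathbb P(|\rho(M+G)|\le\delta)\le C_d\,\epsilon^{-1/2}\delta .\tag{8}$$
This implies that $\pi$ is Lipschitz.

Fix $\delta>0$, and let $\psi(x)=\min\{1,x_+\}$. Once $\delta_n\le\delta$,
$$\psi(\rho/\delta-1)\le1\{\rho>\delta_n\}\le\psi(\rho/\delta+1).$$
Evaluated at $M+U$, both outer functions are bounded and Lipschitz in $U$, uniformly in $M$. They differ from $1\{\rho>0\}$ only when $|\rho|\le2\delta$. Let $n\to\infty$, apply (8), and then let $\delta\downarrow0$. ∎

**Lemma B.4.** *Let $m\ge1$, $\Sigma_1=\sigma^2I$ with $\sigma\ge0$, and $\Sigma_k=I$ for $k\ge2$. In Example 1, the limit*
$$\pi_j(L)\equiv\lim_{a\to\infty}\pi(aX_j+LB)$$
*exists for every $L\ge0$. Moreover:*

*(i) $\pi_1(0)\to q_m(\sigma)$ as $\eta\to0$, and $\pi_2(0)\to(m+2)2^{-m-1}$ as $(\eta,\sigma)\to(0,0)$.*

*(ii) For fixed $\eta$ and $\sigma$, $\pi_1(L)\to1/2$ and $\pi_2(L)\to1$ as $L\to\infty$.*

*Proof.* Fix $G$. Partition $aX_j+LB+G$ into blocks $A_{11},A_{12},A_{21},A_{22}$, where $A_{11}$ consists of the first $d-j$ rows of the anchor columns. For large $a$,
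$$-A_{11}^{-1}A_{12}=\eta\mathbf 1\mathbf 1'+O(1/a)$$
has positive entries. Any nonnegative weights on the other columns therefore determine nonnegative anchor weights that solve the first $d-j$ equations. The full matrix is thus feasible exactly when $A_{22}-A_{21}A_{11}^{-1}A_{12}$ is. If $d=j$, there is nothing to eliminate.

Number the tied columns $k=1,2,\dots$. Let $w_k\in\mathbb R^j$ be the last $j$ entries of that column of $G$, plus $\eta$ times the sum of the corresponding entries of the anchor columns of $G$. In the reduced matrix, tied column $k$ equals
$$w_k+Le_j1\{k>1\}+O(1/a).$$
When $j=1$, the remaining column equals $a+O(1)$. The $w_k$ are centered normal with a joint density, so boundary cases have probability zero. Consequently,
$$\pi_1(L)=\mathbb P\big(w_1>0\text{ and }w_k>-L\text{ for }2\le k\le m\big),$$
$$\pi_2(L)=\mathbb P\big(0\notin\operatorname{conv}\{w_1,\ w_2+Le_2,\ \dots,\ w_{m+2}+Le_2\}\big).$$
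For the same reason, both expressions are continuous in $(\eta,\sigma)$.

At $L=\eta=0$, the first expression equals $q_m(\sigma)$, by conditioning on $Z_1$. At $L=\eta=\sigma=0$, the second is the probability that $m+2$ iid standard normal points in the plane have a convex hull missing the origin. By Wendel (1962), this equals $(m+2)2^{-m-1}$. Part (i) follows.

The limit of $\pi_1(L)$ in (ii) is immediate. For $\pi_2(L)$, suppose convex weights $\omega$ represent the origin, and let $\bar w=\max_k\|w_k\|$. The second coordinate gives $1-\omega_1\le\bar w/L$. The first coordinate then gives $|w_{1,1}|\le2\bar w^2/L$. Almost surely, this fails for all large $L$. ∎
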